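# How many ordered sizes determine a Gibbs-type exchangeable random partition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mano obtained the marginal distributions of the ordered block sizes in Gibbs-type partitions, and the asymptotics of the extreme sizes. We determine how far results of this kind can go toward identifying the partition. Suppose that, for every sample size, the joint distribution of the number of blocks and any $d$ ordered sizes is known exactly. These data determine a consistent Gibbs partition of index $-\infty<\alpha<1$, among all exchangeable partitions of $\mathbb N$, if and only if it has almost surely at most $d+2$ positive frequencies. If it has almost surely at least $d+3$, as does the Ewens–Pitman partition with $0\le\alpha<1$, we construct an exchangeable partition with the same data whose law is singular to every consistent Gibbs law. If the number of positive frequencies is unbounded, the least $d$ for which the data determine the law of a sample of size $n$ lies between $(1/4-o(1))\sqrt n$ and $\sqrt{2n}$.

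*Mathematics Subject Classification:* 60C05, 60G09, 62E10.

*Keywords:* random partition, ordered sizes, Gibbs partitions, Ewens–Pitman partition, identifiability, generating functions.

## 1. Introduction

A sample classified into types is often summarized by the number of types and a few ordered counts, such as the largest and the smallest. The distributions of these summaries are known in detail for the standard models of random partitions, and are used to test the models. This paper asks how much of a model they retain.

Let $\Pi=(\Pi_n)$ be an exchangeable random partition of $\mathbb N$, with $\Pi_n$ its restriction to $[n]=\{1,\dots,n\}$. Its exchangeable partition probability function (EPPF) $p(n_1,\dots,n_k)$ is the probability of any one partition with these block sizes. We call $\Pi$ a *consistent Gibbs partition* of index $\alpha$ if

$$p(n_1,\dots,n_k)=v_{n,k}\prod_{j=1}^k(1-\alpha)_{n_j-1},\qquad n=\sum_j n_j,\quad -\infty<\alpha<1,\tag{1.1}$$

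where $(x)_j=x(x+1)\cdots(x+j-1)$; see [9]. The Ewens–Pitman partition [18] and Gnedin's partition [8] are examples.

Write $|\Pi_n|$ for the number of blocks, $|\Pi_n|_j$ for the number of blocks of size $j$, and $|A_{(1)}|\ge|A_{(2)}|\ge\cdots$ for the ordered sizes, padded with zeros. The ranked limiting frequencies are $P=(P_1\ge P_2\ge\cdots)$. Two exchangeable partitions *agree to order $d\ge1$* if

$$\big(|\Pi_n|,\ |A_{(i_1)}|,\dots,|A_{(i_d)}|\big)\tag{1.2}$$

has the same distribution under both, for every $n$ and all $i_1,\dots,i_d$. Since $|\Pi_n|$ is included, the ranks may be functions of $|\Pi_n|$. Thus order one covers the smallest size, and order two covers the joint law of the two extremes.

Mano [15] expressed the marginal distribution of each ordered size through associated partial Bell polynomials, derived asymptotics for the extremes, and proposed a test based on the smallest size. A test based on the largest size goes back to Ewens [6]. For the Ewens–Pitman partition, limit laws of the large and small sizes are given in [2, 10, 19], and Gaussian fluctuations of the largest size were recently obtained in [3]. One can improve such results by making them more precise or by treating several sizes jointly. The exact distributions of (1.2), for all $n$, are the end point of both improvements.

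We show that even these distributions usually fail to identify the model. For a consistent Gibbs partition $\Pi$ we prove the following.

- Agreement to order $d$ forces equality in law if and only if $P_{d+3}=0$ almost surely (Theorem 4.1).
- If $P_{d+3}>0$ almost surely, there is a partition that agrees with $\Pi$ to order $d$ and is singular to every consistent Gibbs partition (Theorem 4.2). A test based on (1.2) then has power equal to its size at every $n$, although the full samples can be distinguished with error tending to zero.
- If the number of positive frequencies is unbounded, then order $\sqrt n$ ordered sizes are necessary and sufficient to determine the law of $\Pi_n$. This holds even though (1.2) is known at all sample sizes, including those larger than $n$ (Theorem 4.3).

The difficulty is that each ordered size in a finite sample depends on all the frequencies, and infinitely many sample sizes must be matched exactly.

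Several earlier results are related. Nacu [16] proved that the law of the whole process $(|\Pi_n|)_{n\ge1}$ determines the partition; our data concern one sample size at a time. Aldous [1] asked whether the marginal laws of the partial sums determine an exchangeable sequence, and negative answers are given in [5, 13]. Identification of partitions by random colouring is studied in [4]. Our examples are analogues of the weak Brownian motions of Föllmer, Wu and Yor [7], which share the $d$-dimensional marginals of Brownian motion and can be equivalent or singular to it.

A threshold of order $\sqrt n$ also appears in [20], for joint laws of multiplicities under arbitrary distributions on the partitions of one fixed integer. No consistency in $n$ is required there. The principle that a differential operator annihilating a kernel obstructs identification of the mixing measure is developed in [12]. We use this principle, and the main task is to find the operator. We know of no earlier non-Gibbs partition with the exact ordered-size marginals of the Ewens–Pitman partition at all sample sizes.

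Section 2 gives algebraic and differential identities for truncated generating functions. Section 3 connects them with ordered sizes. Section 4 states the main results and applies them to the two standard examples. Section 5 contains the remaining proofs.

## 2. Identities for truncated generating functions

Let $\Delta=\{y\in(0,1)^m:\sum_i y_i=1\}$, and let $\mathrm{Dir}_a$ be the symmetric Dirichlet distribution on $\Delta$ with parameter $a>0$. A function $\phi:\{0,1,\dots\}\to\mathbb R$ has a *jump* at $r$ if $\phi(r+1)\ne\phi(r)$. For $\phi$ with finitely many jumps, put

$$M_n(\phi;y)=\sum_{j_1+\cdots+j_m=n}\binom n{j_1,\dots,j_m}\prod_{i=1}^m\phi(j_i)\,y_i^{j_i},\qquad F_k(\xi)=\sum_{j\ge0}\phi(j)(a)_{j+k}\frac{\xi^j}{j!}.$$

When $a=2-\alpha$ and $\phi$ is the indicator of $\{j\le r\}$ or $\{j>r\}$, the series $F_k$ are, up to a constant, truncated derivatives of the generating function of the weights in (1.1). Truncations of that function define the associated partial Bell polynomials of [15].

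For a homogeneous polynomial $H(y)=\sum_{\mathbf k}c_{\mathbf k}y^{\mathbf k}$ of degree $N$, write $H[F]=\sum_{\mathbf k}c_{\mathbf k}F_{k_1}\cdots F_{k_m}$. The formula for Dirichlet moments gives

$$H[F](\xi)=\sum_{n\ge0}(ma)_{n+N}\frac{\xi^n}{n!}\int H(y)M_n(\phi;y)\,\mathrm{Dir}_a(dy).\tag{2.1}$$

Hence the single identity $H[F]=0$ is equivalent to

$$\int H(y)M_n(\phi;y)\,\mathrm{Dir}_a(dy)=0\qquad\text{for all }n\ge0.\tag{2.2}$$

Suppose that the jumps of $\phi$ are among the distinct points $r_1,\dots,r_q$. The coefficient of $\xi^j/j!$ in $(1-\xi)F_{k+1}-(a+k)F_k$ is $j(a)_{j+k}\{\phi(j)-\phi(j-1)\}$ for $j\ge1$, and is zero for $j=0$. Therefore

$$(1-\xi)F_{k+1}-(a+k)F_k=\sum_{l=1}^q b_l\,(\rho_l)_k,\tag{2.3}$$

where $\rho_l=a+r_l+1$ and $b_l=\{\phi(r_l+1)-\phi(r_l)\}(a)_{r_l+1}\xi^{r_l+1}/r_l!$. Neither depends on $k$. This recurrence forces algebraic relations among the $F_k$ that hold wherever the jumps are placed.

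**Proposition 2.1.** *Let $a>0$, $q\ge2$ and $m=8q$. There is a nonzero symmetric homogeneous polynomial $H$ of degree $m^2$ in $m$ variables that satisfies (2.2) for every $\phi$ with at most $q$ jumps. For all $q$ above an absolute constant, the same holds with $m=4q$.*

**Example 2.1.** For one jump there is a small explicit relation. Put $u=1-\xi$ and $\rho=\rho_1$. Comparing (2.3) at $k$ and $k+1$ gives

$$uF_{k+2}-(a+1+\rho u)F_{k+1}-(1+u)kF_{k+1}+\rho(a+k)F_k+k(a+k)F_k=0.$$

This is a linear relation among five sequences, with coefficients independent of $k$. Thus $H[F]=0$ for the $5\times5$ determinant

$$H(y)=\det\Big(y_1^{k+2},\ \ y_2^{k+1},\ \ k\,y_3^{k+1},\ \ (a+k)y_4^k,\ \ k(a+k)y_5^k\Big)_{k=0,\dots,4},\tag{2.4}$$

which has degree $14$. If the $F_k$ are treated as indeterminates, the coefficient of $F_0F_1F_3F_4F_6$ in $H[F]$ is $\pm a(a+1)$. So the symmetrization of $H$ is nonzero.

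The next identity uses only $d+3$ variables. On $\Delta$ we take the affine coordinates

$$x=(x_1,\dots,x_{m-1})=(y_1+2y_2+\cdots+my_m,\ y_3,\dots,y_m).$$

Fix integers $d\ge1$ and $R\ge0$. Call $\phi$ *admissible* if it has at most $d$ jumps outside $\{0,\dots,R\}$.

**Proposition 2.2.** *Let $m=d+3$. There is a linear differential operator $D$ in $x$, with polynomial coefficients and of some order $\nu\ge1$, such that the coefficient of $\partial_{x_1}^\nu$ is not the zero polynomial and $DM_n(\phi;\cdot)=0$ for all $n$ and all admissible $\phi$.*

This operator lets us move Lebesgue measure onto rational hyperplanes without changing the integral of any $M_n$. Cubes below are half-open dyadic cubes in the coordinates $x$.

**Proposition 2.3.** *Let $m=d+3$. There is an open set $\Omega\subset\Delta$ of full Lebesgue measure with the following property. Every cube $Q$ with $\overline Q\subset\Omega$ carries a positive measure $\sigma_Q$, concentrated on $\{x_1\in\mathbb Q\}$, such that*

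$$\int M_n(\phi;y)\,d\sigma_Q=\int_QM_n(\phi;y)\,dx$$

*for all $n$ and all admissible $\phi$. In particular, $\sigma_Q$ has mass $|Q|$.*

## 3. Ordered sizes and frequencies

We use Kingman's correspondence [11; 18, Chapter 2]. The law of $\Pi$ corresponds to the law of $P$ on the compact set $\nabla$ of nonincreasing nonnegative sequences with sum at most one. Given $P$, individuals independently choose box $i$ with probability $P_i$, and otherwise form singletons. If all parts of $\mu=(\mu_1,\dots,\mu_l)$ are at least two, then

$$p(\mu)=\mathbb E\,\tilde m_\mu(P),\qquad \tilde m_\mu(P)=\sum_{i_1,\dots,i_l\text{ distinct}}P_{i_1}^{\mu_1}\cdots P_{i_l}^{\mu_l}.\tag{3.1}$$

Let $C_{n,r}$ count the blocks of $\Pi_n$ of size greater than $r$. Then

$$|\Pi_n|=C_{n,0},\qquad |\Pi_n|_j=C_{n,j-1}-C_{n,j},\qquad \{|A_{(i)}|>r\}=\{C_{n,r}\ge i\}.\tag{3.2}$$

For agreement to order $d$ it therefore suffices to match the law of $(C_{n,0},C_{n,r_1},\dots,C_{n,r_d})$ for all $n,r_1,\dots,r_d$.

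**Lemma 3.1.** *Let $\mathcal R$ be a finite set of nonnegative integers, let $(\omega_r)_{r\in\mathcal R}$ be real, and put $\phi(j)=\prod_{r\in\mathcal R,\,r<j}\omega_r$. Suppose that the frequencies consist of $sy_1,\dots,sy_m$, with $y\in\Delta$, together with a ranked sequence $z$. Then*

$$\mathbb E\Big[\prod_{r\in\mathcal R}\omega_r^{C_{n,r}}\,\Big|\,P\Big]=\sum_{l=0}^nW_{n,l}(s,z)\,M_l(\phi;y),\tag{3.3}$$

*where the $W_{n,l}$ are bounded measurable functions that do not depend on $y$.*

Indeed, the product on the left equals $\prod_{A\in\Pi_n}\phi(|A|)$, and $\phi(0)=1$. Condition on the number $l$ of individuals in the $m$ selected boxes. Their counts are multinomial with parameters $(l,y)$. They are independent of the partition of the other individuals, whose law depends only on $(s,z)$. This gives (3.3). Note that the jumps of $\phi$ lie in $\mathcal R$.

For distinct indices $\mathbf i=(i_1,\dots,i_m)$ with positive frequencies, set $s=\sum_jP_{i_j}$ and $y_j=P_{i_j}/s$, and let $z$ be the ranked sequence of the remaining frequencies. Define a finite measure $\mathcal M$ by

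$$\int f\,d\mathcal M=\mathbb E\sum_{\mathbf i}f(y,s,z)\prod_{j=1}^mP_{i_j}^2.$$

The next lemma is a form of the known structure of Gibbs frequencies [9, 17]. We give a direct proof that covers all indices at once.

**Lemma 3.2.** *For a consistent Gibbs partition and $m\ge2$, we have $\mathcal M=\mathrm{Dir}_{2-\alpha}\otimes\mathcal M'$ for a finite measure $\mathcal M'(ds,dz)$. On $\{P_m>0\}$, the triple $(y,s,z)$ formed from the $m$ largest frequencies has distribution*

$$\mathbf 1\{y_1>\cdots>y_m>z_1/s\}\prod_{i=1}^my_i^{-1-\alpha}\,dx\ \Lambda(ds,dz)\tag{3.4}$$

*for a $\sigma$-finite measure $\Lambda$.*

A relation from Section 2 now produces a new partition.

**Lemma 3.3.** *Let $\Pi$ be a consistent Gibbs partition. Let $H$ be homogeneous of degree $N$ in $m\ge2$ variables, with nonzero symmetrization, and suppose that it satisfies (2.2) with $a=2-\alpha$ for all $\phi$ with at most $q$ jumps. Put*

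$$h(P)=\sum_{i_1,\dots,i_m\text{ distinct}}H(P_{i_1},\dots,P_{i_m})\prod_{j=1}^mP_{i_j}^2.\tag{3.5}$$

*For small $\varepsilon>0$, the function $1+\varepsilon h$ is a probability density with respect to the law of $P$. The resulting partition $\Pi'$ has the same law of $(C_{n,r_1},\dots,C_{n,r_q})$ as $\Pi$, for all $n,r_1,\dots,r_q$. If $\mathbb P(P_{N+2m}>0)>0$, then $\Pi_{N+2m}$ and $\Pi'_{N+2m}$ have different laws.*

## 4. Determination by ordered sizes

### 4.1. General exchangeable partitions

Ordered sizes do suffice when there are few blocks or the sample is small.

**Proposition 4.1.** *Let $\Pi$ and $\Pi'$ be exchangeable partitions of $\mathbb N$ that agree to order $d$.*

1. *If $\mathbb P(d+2<|\Pi_n|<n)=0$ for all $n$, then $\Pi'$ and $\Pi$ have the same law.*
2. *If $n<(d+1)(d+2)/2$, then $\Pi'_n$ and $\Pi_n$ have the same law.*

With at most $d+1$ blocks, the first assertion is immediate, because the sizes sum to $n$. Consistency in $n$ gains one more block. The next theorem shows that it gains no more.

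### 4.2. Consistent Gibbs partitions

**Theorem 4.1.** *Let $\Pi$ be a consistent Gibbs partition and $d\ge1$. The following are equivalent.*

1. *Every exchangeable partition of $\mathbb N$ that agrees with $\Pi$ to order $d$ has the law of $\Pi$.*
2. *$P_{d+3}=0$ almost surely.*

The necessity of the second condition comes from the following construction.

**Theorem 4.2.** *Let $\Pi$ be a consistent Gibbs partition, let $d\ge1$ and $R\ge0$, and put $m=d+3$. There is an exchangeable partition $\Pi'$ of $\mathbb N$, with frequencies $P'$, that has the following properties.*

1. *For all $n,i_1,\dots,i_d$, the vector*
$$\big(|\Pi_n|,\ |\Pi_n|_1,\dots,|\Pi_n|_R,\ |A_{(i_1)}|,\dots,|A_{(i_d)}|\big)$$
*has the same law under $\Pi'$ as under $\Pi$.*
2. *The event*
$$E=\Big\{P_m>0,\ \ \frac{P_1+2P_2+\cdots+mP_m}{P_1+P_2+\cdots+P_m}\in\mathbb Q\Big\}$$
*has probability $\mathbb P(P_m>0)$ under $\Pi'$, and probability zero under every consistent Gibbs partition.*
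3. *The total variation distance between the laws of $\Pi_n$ and $\Pi'_n$ increases to $\mathbb P(P_m>0)$.*

*In particular, if $P_m>0$ almost surely, then $\Pi'$ is singular to every consistent Gibbs partition.*

We next ask how early a difference can appear. Let $d_n(\Pi)$ be the least $d$ such that every exchangeable partition agreeing with $\Pi$ to order $d$ has the same law as $\Pi$ on $[n]$.

**Theorem 4.3.** *Let $\Pi$ be a consistent Gibbs partition with $\mathbb P(P_j>0)>0$ for every $j$. For each $d\ge1$ and $\delta>0$, there is a partition $\Pi'$ that agrees with $\Pi$ to order $d$, whose EPPF satisfies $|p'-p|\le\delta p$, and whose law on $[n]$ differs from that of $\Pi$ for all $n\ge(8d+9)^2$. For $d$ above an absolute constant, $(8d+9)^2$ may be replaced by $(4d+5)^2$. Moreover,*

$$\Big(\frac14-o(1)\Big)\sqrt n\le d_n(\Pi)\le\sqrt{2n},\qquad n\to\infty.$$

We do not claim that either constant is optimal.

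**Remark 4.1.** Within the consistent Gibbs class, the smallest size alone identifies the partition. Its laws give $p(n)$ for every $n$, hence $p(3,1)=p(3)-p(4)$, and they also give $p(2,2)$.

If $p(3,1)>0$, the ratio $p(3,1)/p(2,2)=(2-\alpha)/(1-\alpha)$ gives $\alpha$. Then $p(n)$ gives $v_{n,1}$, and the recursion $v_{n+1,k+1}=v_{n,k}-(n-\alpha k)v_{n+1,k}$ gives all the weights. If $p(3,1)=0$, then $\mathbb E\sum_iP_i^3(1-P_i)=0$. In that case $P_1\in\{0,1\}$, and $p(2)$ determines the law.

So the extremes can identify a model once the Gibbs form is assumed, while the theorems above show when they cannot verify that form.

### 4.3. The Ewens–Pitman partition

For $0\le\alpha<1$ and $\theta>-\alpha$, all the $P_j$ are positive almost surely. For $\alpha<0$ and $\theta=-\ell\alpha$, with $\ell$ a positive integer, exactly $\ell$ of them are positive [18].

**Corollary 4.1.** *For $0\le\alpha<1$ and $\theta>-\alpha$, and every $d$, some exchangeable partition agrees with the Ewens–Pitman partition to order $d$ and is singular to it. For $\alpha<0$ and $\theta=-\ell\alpha$, such a partition exists if $\ell\ge d+3$, while agreement to order $d$ forces equality in law if $\ell\le d+2$.*

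Take $d=2$. Every statement about the joint distribution of the number of blocks and the two extremes at a given sample size then holds for the singular partition too. This includes every possible refinement of the distributional asymptotics in [15, Section 4.3]. The tests in [6] and [15] reject with exactly the same probability under the two models.

**Example 4.1.** Let $0\le\alpha<1$ and $\theta>-\alpha$. Tilt the Poisson–Dirichlet distribution by $1+\varepsilon h$, where $h$ is given by (3.5) and $H$ is the determinant (2.4) with $a=2-\alpha$. By Lemma 3.3 and (3.2), for every $n$ and every fixed $i$, the size $|A_{(i)}|$ has exactly its Ewens–Pitman distribution. So does $|\Pi_n|$. Nevertheless, the partition of $[24]$ does not follow the Ewens–Pitman sampling formula.

### 4.4. Gnedin's partition

Here $\alpha=-1$ and

$$v_{n,k}=(\gamma)_{n-k}\frac{\prod_{j=1}^{k-1}(j^2-\gamma j+\zeta)}{\prod_{j=1}^{n-1}(j^2+\gamma j+\zeta)}.$$

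Assume that $\gamma>0$ and that $j^2-\gamma j+\zeta>0$ for all $j\ge1$. The total number of blocks is almost surely finite [8]. However, all $v_{n,k}$ are positive, so (3.1) gives $\mathbb P(P_j>0)>0$ for every $j$.

**Corollary 4.2.** *Under these assumptions, no finite order of agreement determines Gnedin's partition, and $d_n(\Pi)\asymp\sqrt n$.*

## 5. Proofs

### 5.1. Proofs of the identities

**Proof of Proposition 2.1.** Treat $g_0,u,b_1,\dots,b_q,\rho_1,\dots,\rho_q$ as indeterminates, and define

$$g_{k+1}=(a+k)g_k+u^k\sum_{l=1}^qb_l(\rho_l)_k.$$

Each $g_k$ is a linear form in $(g_0,b_1,\dots,b_q)$. It has degree at most $k$ in $u$ and total degree at most $k$ in the $\rho_l$. It is invariant under permutations of the pairs $(b_l,\rho_l)$.

By (2.3), substituting $g_0=F_0$, $u=1-\xi$ and the actual values of $b_l,\rho_l$ turns $g_k$ into $(1-\xi)^kF_k$. For $H$ homogeneous of degree $N$, it therefore turns $H[g]$ into $(1-\xi)^NH[F]$. So it suffices to find a nonzero symmetric $H$ in the kernel of the linear map $H\mapsto H[g]$.

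Let $m=\kappa q$ and $N=m^2$. The dimension of the domain is the number of partitions of $N$ into at most $m$ parts. Using $m!\le e\sqrt m\,(m/e)^m$, this is at least

$$\frac1{m!}\binom{N+m-1}{m-1}\ge\frac{N^{m-1}}{m!\,(m-1)!}\ge\frac{e^{2m-2}}{m^2}.\tag{5.1}$$

By symmetry, $H[g]$ is determined by the coefficients of those monomials whose $\rho$-exponents satisfy $e_1\le\cdots\le e_q$. The numbers $e_l+l$ are distinct positive integers with sum at most $N+q^2$. Hence there are at most $\binom{N+q^2}{q}/q!$ choices of these exponents.

There are $\binom{m+q}{q}$ choices for the exponents of $(g_0,b_1,\dots,b_q)$, and at most $N+1$ for that of $u$. Since $q!\ge(q/e)^q$, the image has dimension at most

$$(N+1)\binom{m+q}{q}\frac1{q!}\binom{N+q^2}{q}\le(m^2+1)\big\{e^3(\kappa+1)(\kappa^2+1)\big\}^q.\tag{5.2}$$

Comparing (5.1) and (5.2), the kernel is nonzero whenever

$$\beta_\kappa^{\,q}>e^2m^2(m^2+1),\qquad \beta_\kappa=\frac{e^{2\kappa-3}}{(\kappa+1)(\kappa^2+1)}.$$

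We have $\beta_8>756$ and $756^2>e^2\cdot256\cdot257$, so the inequality holds for $\kappa=8$ and $q=2$. When $q\ge2$ increases by one, the right side grows by a factor of at most $(3/2)^4$. Hence it holds for $\kappa=8$ and all $q\ge2$. Since $\beta_4=e^5/85>1$, it holds for $\kappa=4$ and all large $q$. ∎

**Proof of Proposition 2.2.** The elimination below follows the usual closure arguments for D-finite functions [14]. The point is to make the operator independent of the sample size and of the jumps.

*Step 1: Poissonization.* For $t>0$, put

$$G_r(y)=e^{-ty}\sum_{j>r}\frac{(ty)^j}{j!},\qquad \psi_r(y)=\frac{t^{r+1}y^re^{-ty}}{r!}.$$

Then

$$G_r'=\psi_r,\qquad \psi_r'=(r/y-t)\psi_r,\tag{5.3}$$

and

$$\sum_{n\ge0}\frac{e^{-t}t^n}{n!}M_n(\phi;y)=\prod_{i=1}^m\Big\{\phi(0)+\sum_r\big(\phi(r+1)-\phi(r)\big)G_r(y_i)\Big\}.\tag{5.4}$$

Introduce the labels $0,\dots,R,r_1,\dots,r_d$, where $r_1,\dots,r_d$ are variables. A *pattern* $\pi$ assigns to each $i\in[m]$ one of the factors $1$, $G_r(y_i)$ or $\psi_r(y_i)$, with $r$ a label. Let $e_\pi$ be the product of these factors. There are finitely many patterns. List them so that those with more $G$-factors come first.

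It suffices to annihilate every $e_\pi$, for all values of $t,r_1,\dots,r_d$, by one operator of the required form. Such an operator annihilates (5.4) for all $t$, and hence annihilates each $M_n$.

Let $\mathbb K$ be the field of rational functions on $\Delta$. An *expression* is a formal sum $\sum_\pi f_\pi e_\pi$ with $f_\pi\in\mathbb K[t,r_1,\dots,r_d]$. A tangent vector field $V=\sum_iv_i\partial_{y_i}$, with $v_i\in\mathbb K$ and $\sum_iv_i=0$, acts on expressions by (5.3) and the product rule. This action agrees with differentiation of the functions represented.

*Step 2: a vector field for each pattern.* We claim that for every $\pi$ there is a tangent field $V$ such that

$$Vx_1\ne0\text{ in }\mathbb K,\qquad Ve_\pi=\lambda e_\pi+(\text{later patterns}),\qquad\lambda\in\mathbb K.\tag{5.5}$$

Let $S_j$, for $1\le j\le d$, be the set of indices carrying $\psi_{r_j}$. Let $S_0$ be the set of those carrying one of $\psi_0,\dots,\psi_R$, and let $T$ be the set of remaining indices. By (5.3), the multiplier $\lambda$ is free of $t,r_1,\dots,r_d$ provided that

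$$\sum_{i\notin T}v_i=0,\qquad\sum_{i\in S_j}\frac{v_i}{y_i}=0\quad(1\le j\le d).\tag{5.6}$$

Write $U_{ii'}=y_i\partial_{y_i}-y_{i'}\partial_{y_{i'}}$. There are three cases.

- If $T$ or $S_0$ contains two indices $i,k$, take $V=\partial_{y_i}-\partial_{y_k}$. Then $Vx_1=i-k$.
- Suppose that $|T|\le1$ and $S_0=\{k\}$. The sets $S_1,\dots,S_d$ contain at least $d+1$ indices, so one of them contains a pair $i,i'$. Take $V=U_{ii'}-(y_i-y_{i'})\partial_{y_k}$. Then $Vx_1=(i-k)y_i-(i'-k)y_{i'}$.
- Suppose that $|T|\le1$ and $S_0$ is empty. The sets $S_1,\dots,S_d$ contain at least $d+2$ indices. So there are pairs $(i,i')$ and $(k,k')$, each lying within one set, that are either disjoint or meet only in $i'=k'$. Take $V=(y_k-y_{k'})U_{ii'}-(y_i-y_{i'})U_{kk'}$. The coefficient of $y_iy_k$ in $Vx_1$ is $i-k$.

In each case $V$ is tangent and satisfies (5.6). Also $Vx_1$ is a nonzero homogeneous polynomial, so it does not vanish identically on $\Delta$. This proves the claim.

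*Step 3: elimination.* Call an operator over $\mathbb K$ *regular* if, with $\nu$ its order, its coefficient of $\partial_{x_1}^\nu$ is nonzero. Products of regular operators are regular.

Let $f$ be an expression whose first pattern is $\pi$, and choose $V$ as in (5.5). The expressions $f,Vf,V^2f,\dots$ involve only $\pi$ and later patterns. Their coefficients of $e_\pi$ are obtained by iterating $g\mapsto Vg+\lambda g$, which does not raise the degree in $(t,r_1,\dots,r_d)$. These coefficients therefore lie in a finite-dimensional space over $\mathbb K$.

A linear dependence among them gives an operator $V^k+\sum_{j<k}c_jV^j$, with $c_j\in\mathbb K$, that removes $\pi$ from $f$. It is regular because $Vx_1\ne0$. Repeating this through the finite list of patterns gives a regular operator that annihilates $f$.

Finitely many expressions can be treated together: if $D_1f_1=0$, choose $D_2$ with $D_2(D_1f_2)=0$, and continue. Apply this to all the $e_\pi$, and clear denominators by multiplying on the left. The resulting operator annihilates the constant $1$, so its order is at least one. ∎

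We shall use a simple decomposition. Let $f\ge0$ be continuous on a bounded open set $U$. Let $f_j$ equal $\min_{\overline Q}f$ on each cube $Q$ of side $2^{-j}$ with $\overline Q\subset U$, and zero elsewhere. Then $f_j\uparrow f\mathbf 1_U$. Telescoping gives

$$f\mathbf 1_U=\sum_{Q:\ \overline Q\subset U}c_Q\mathbf 1_Q,\qquad c_Q\ge0.\tag{5.7}$$

**Proof of Proposition 2.3.** Let $c$ be the coefficient of $\partial_{x_1}^\nu$ in $D$, and put $\Omega=\{y\in\Delta:c\ne0\}$. Fix a cube $Q_0$ with $\overline Q_0\subset\Omega$. Near $\overline Q_0$, the formal adjoint of $c^{-1}D$, multiplied by $(-1)^\nu$, has the form

$$L=\partial_{x_1}^\nu+\sum_{|\beta|\le\nu,\ \beta_1<\nu}c_\beta(x)\,\partial^\beta$$

with smooth coefficients.

Choose a smooth $\chi\ge0$, compactly supported in $(-1/2,1/2)^{m-1}$, with $\chi(0)>0$. Put

$$J(x)=\chi(x)\,\mathbf 1\{x_1>0\}\frac{x_1^{\nu-1}}{(\nu-1)!}.$$

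The distributional derivatives $\partial^\beta J$ with $\beta_1<\nu$ are bounded functions. The derivative $\partial_{x_1}^\nu J$ is a bounded function plus the positive measure $\chi(0,x')\,dx'$ on $\{x_1=0\}$. Let $\kappa>0$ be the mass of this measure. All the bounded functions here are continuous off $\{x_1=0\}$.

For a cube $Q\subseteq Q_0$ with centre $x^0$ and side $\epsilon$, put $J_Q(x)=\epsilon^\nu J((x-x^0)/\epsilon)$. Then

$$LJ_Q=\tau_Q+h_Q\,dx.$$

Here $\tau_Q$ is a positive measure of mass $\kappa|Q|$ on $Q\cap\{x_1=x_1^0\}$. The function $h_Q$ is supported in $Q$ and is continuous off that hyperplane. It satisfies $|h_Q|\le C$, where $C$ depends on $Q_0$ but not on $Q$.

If $f$ is a polynomial with $Df=0$, then the distribution $LJ_Q$ annihilates $f$. Hence

$$\int_Qf\,dx=\frac1C\int f\,d\tau_Q+\int_Qf\,\Big(1+\frac{h_Q}C\Big)dx.\tag{5.8}$$

Both measures on the right are positive, and the first is concentrated on $\{x_1\in\mathbb Q\}$. Taking $f=1$ shows that the second has mass $(1-\kappa/C)|Q|$. By (5.7), its density is almost everywhere a nonnegative combination of indicators of subcubes of $Q$.

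Start with $Q_0$ and apply (5.8) repeatedly to all the cubes so produced. After $j$ rounds, the absolutely continuous part has mass $(1-\kappa/C)^j|Q_0|$, which tends to zero. The singular parts increase to a measure $\sigma_{Q_0}$. Since $f$ is bounded on $Q_0$, we obtain $\int f\,d\sigma_{Q_0}=\int_{Q_0}f\,dx$. Now take $f=M_n(\phi;\cdot)$. ∎

### 5.2. Proofs for the frequencies

**Proof of Lemma 3.2.** Let $\mu$ have all parts at least two; the empty $\mu$ is allowed. By (3.1) and (1.1),

$$\int y^{\mathbf k}s^{|\mathbf k|}\tilde m_\mu(z)\,d\mathcal M=p(k_1+2,\dots,k_m+2,\mu)=c(|\mathbf k|,\mu)\int y^{\mathbf k}\,\mathrm{Dir}_{2-\alpha}(dy),$$

where the constant depends on $\mathbf k$ only through $|\mathbf k|$. Here we used $(1-\alpha)_{k+1}=(1-\alpha)(2-\alpha)_k$.

Let $f(y)$ be a polynomial of degree $k$ with Dirichlet mean zero. On $\Delta$ it equals a homogeneous polynomial of degree $k+j$, for each $j\ge0$. Thus

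$$\int f(y)s^k\cdot s^j\tilde m_\mu(z)\,d\mathcal M=0\qquad\text{for all }j,\mu.$$

The functions $s^j\tilde m_\mu(z)$ span the algebra generated by $1$, $s$ and the power sums $\sum_iz_i^l$ with $l\ge2$. These are continuous on $[0,1]\times\nabla$ and separate its points. By the Stone–Weierstrass theorem, the $(s,z)$-marginal of $f(y)s^k\mathcal M$ vanishes. Since $s>0$, so does that of $f(y)\mathcal M$. This proves the product form.

In particular, $\mathcal M$ gives no mass to $\{y_i=y_j\}$ for $i\ne j$, or to $\{sy_m=z_1\}$. So on $\{P_m>0\}$, almost surely exactly one tuple $\mathbf i$ satisfies $y_1>\cdots>y_m>z_1/s$, namely $(1,\dots,m)$. Restricting $\mathcal M$ to this set and dividing by $s^{2m}\prod_iy_i^2$ gives (3.4). ∎

**Proof of Lemma 3.3.** The function $h$ is bounded. Let $\Psi(P)$ be the conditional expectation in (3.3), with $|\mathcal R|\le q$. Lemmas 3.1 and 3.2 give

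$$\mathbb E[h(P)\Psi(P)]=\sum_{l=0}^n\int s^NW_{n,l}\,d\mathcal M'\int H(y)M_l(\phi;y)\,\mathrm{Dir}_{2-\alpha}(dy)=0.$$

Taking $\mathcal R$ empty shows that $\mathbb Eh=0$, so $1+\varepsilon h$ is a probability density for small $\varepsilon$. The general case shows that the joint generating functions of the counts are unchanged.

Put $n_0=N+2m$. The function $h$ is a nontrivial linear combination of the $\tilde m_\mu$, where $\mu$ ranges over partitions of $n_0$ with parts at least two. Hence it is a nonzero polynomial in the power sums of degrees $2,\dots,n_0$.

Apply Lemma 3.2 with $n_0$ in place of $m$. For fixed $(s,z)$, these power sums are local coordinates on the simplex wherever the $y_i$ are distinct, by the Vandermonde determinant. Thus $h$ is a nonzero polynomial on that simplex. By (3.4), $h\ne0$ almost surely on $\{P_{n_0}>0\}$.

Consequently $\mathbb Eh(P')-\mathbb Eh(P)=\varepsilon\,\mathbb Eh(P)^2>0$. By (3.1), the expectation of $h$ is determined by the law of the partition of $[n_0]$. These two laws must therefore differ. ∎

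### 5.3. Proofs of the determination results

**Proof of Proposition 4.1.** (1) Put $\delta=p-p'$. The laws of the number of blocks agree, so $\delta$ is supported on integer partitions with at most $d+2$ parts.

Suppose that $\delta\ne0$. Let $n\ge2$ be the least size at which it is nonzero. Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be the lexicographically smallest partition of $n$ with $\delta(\lambda)\ne0$.

We claim that $\lambda_1=\lambda_2$. Otherwise $\mu=(\lambda_1-1,\lambda_2,\dots)$ is a partition of $n-1$, and consistency gives

$$0=\delta(\mu)=\sum_j\delta(\mu_1,\dots,\mu_j+1,\dots)+\delta(\mu,1).$$

After reordering, each argument on the right is either $\lambda$ or has largest part less than $\lambda_1$. The right side is therefore a positive multiple of $\delta(\lambda)$, a contradiction.

Now let $\lambda'$ be a partition of $n$ in the support of $\delta$ with $\lambda'_i=\lambda_i$ for all $i$ in the $d$-element set $I=\{1,\dots,d+1\}\setminus\{2\}$. By minimality,

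$$\lambda_2'\ge\lambda_2=\lambda_1=\lambda_1'\ge\lambda_2'.$$

So the first $d+1$ parts agree, and the sum determines the last. Hence $\lambda'=\lambda$. The two probabilities of the event $\{|A_{(i)}|=\lambda_i,\ i\in I\}$ then differ by a positive multiple of $\delta(\lambda)$. This contradicts agreement to order $d$.

(2) A partition $\lambda$ of $n<(d+1)(d+2)/2$ has at most $d$ distinct part sizes. Let $I$ consist of the last index at which each of them occurs. If $|A_{(i)}|=\lambda_i$ for $i\in I$, then $|A_{(j)}|\ge\lambda_j$ for all $j$. Equality holds throughout, because both sums are $n$. So the probability of the shape $\lambda$ is determined by $d$ ordered sizes. ∎

**Proof of Theorem 4.2.** Take $\Omega$ and $\sigma_Q$ from Proposition 2.3. For $\eta\ge0$, put $U_\eta=\{y\in\Omega:y_1>\cdots>y_m>\eta\}$. By (5.7),

$$\mu_\eta:=\mathbf 1_{U_\eta}\prod_iy_i^{-1-\alpha}\,dx=\sum_Qc_Q(\eta)\mathbf 1_Q\,dx.$$

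Each $c_Q$ is a step function of $\eta$, since it depends on $\eta$ only through whether the closures of $Q$ and of its parent lie in $U_\eta$. Define

$$\mu_\eta'=\sum_Qc_Q(\eta)\,\sigma_Q.$$

This is a positive measure concentrated on $U_\eta\cap\{x_1\in\mathbb Q\}$, with the same mass as $\mu_\eta$. Whenever that mass is finite, the two measures give the same integral to each $M_l(\phi;\cdot)$ with $\phi$ admissible.

By (3.4), the law of $P$ on $\{P_m>0\}$ is the image of $\mu_{z_1/s}(dy)\Lambda(ds,dz)$ under

$$(y,s,z)\mapsto(sy_1,\dots,sy_m,z_1,z_2,\dots).$$

In particular, $\mu_{z_1/s}$ is finite for $\Lambda$-almost every $(s,z)$. Define the law of $P'$ by replacing $\mu$ with $\mu'$ here, and leaving the law on $\{P_m=0\}$ unchanged. This is a probability measure on $\nabla$. Let $\Pi'$ be the corresponding partition.

Apply Lemma 3.1 with $\mathcal R=\{0,\dots,R\}\cup\{r_1,\dots,r_d\}$. The function $\phi$ is admissible, so the joint law of $(C_{n,r})_{r\in\mathcal R}$ is unchanged. By (3.2), this proves (1).

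The ratio in the definition of $E$ is $x_1$. By construction it is rational almost surely on $\{P'_m>0\}$, an event of probability $\mathbb P(P_m>0)$. Under any consistent Gibbs partition, (3.4) shows that $E$ is null. This proves (2).

The two frequency laws coincide on $\{P_m=0\}$ and are mutually singular on its complement. Their total variation distance is therefore $\mathbb P(P_m>0)$. The frequencies are a measurable function of the infinite partition, and the partition is generated from them by the same kernel in both models. So $\Pi$ and $\Pi'$ are at that same distance. The distances between their restrictions to $[n]$ increase to it, which proves (3). ∎

**Proof of Theorem 4.1.** If $\mathbb P(P_{d+3}>0)>0$, Theorem 4.2 gives a different partition that agrees with $\Pi$ to order $d$.

Conversely, assume that $P_{d+3}=0$ almost surely. Suppose that $v_{n,k}>0$ for some $n>k\ge d+3$. Then a partition of $[n]$ with $k$ blocks has positive probability, and one of its blocks has at least two elements. That block comes from a box of positive frequency. With positive probability the next $k$ individuals all join it, so $v_{n+k,k}>0$.

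Since $n+k\ge2k$, (1.1) now gives positive probability to a partition with $k$ blocks, all of size at least two. By (3.1), $\mathbb P(P_k>0)>0$, a contradiction. Thus $\mathbb P(d+2<|\Pi_n|<n)=0$ for all $n$, and Proposition 4.1(1) applies. ∎

**Proof of Theorem 4.3.** Apply Proposition 2.1 with $q=d+1$ and $a=2-\alpha$. Then apply Lemma 3.3, with $\varepsilon\sup|h|\le\min(\delta,1/2)$. By (3.2), the resulting partition agrees with $\Pi$ to order $d$. The bound on the density gives $|p'-p|\le\delta p$.

The laws differ at sample size $m^2+2m<(m+1)^2$, and by restriction they differ at every larger size. Here $m=8(d+1)$, or $m=4(d+1)$ for large $d$. This gives the stated sample sizes.

For large $n$, taking $d=\lfloor(\sqrt n-5)/4\rfloor$ shows that $d_n(\Pi)>d$. Taking $d=\lfloor\sqrt{2n}\rfloor$ in Proposition 4.1(2) gives the upper bound. ∎
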